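\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{}_a^C D_t^{\alpha}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Lagrangians for jerk systems with fractional derivatives of functions: a sharp local count and an obstruction from chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lagrangians that depend on time, position, velocity and finitely many left Caputo derivatives, of one order $0<\alpha<1$, of analytic functions of position and velocity. We call such a Lagrangian exact for a smooth jerk equation $\dddot q=F(q,\dot q,\ddot q)$ if its $C^\infty$ extremals are precisely the solutions of the equation. Two fractional derivatives, the number in the action of Lazo, Frederico and Carvalho-Neto, never give an exact Lagrangian, even locally. Three always do, on short time intervals and in bounded regions where the acceleration stays away from zero. Our main result is that no finite number suffices on arbitrarily long intervals if the region contains a hyperbolic periodic orbit with a transverse homoclinic orbit. For analytic equations with such an orbit, an analytic Lagrangian that has the solutions among its extremals on all short intervals is a null Lagrangian, and every autonomous analytic constant of motion built from the same variables is trivial. In contrast, $\dddot q=0$ has a polynomial Lagrangian that is exact on all intervals in the region $\ddot q\neq0$.
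\end{abstract}

\noindent\textbf{Keywords:} fractional calculus of variations; inverse problem; jerk systems; homoclinic chaos; conservation laws

\section{Introduction}

Derivatives of non-integer order are nearly as old as the calculus itself \cite{OS,SKM}, but their use in analytical mechanics is recent. Bauer \cite{Bauer} proved that the usual action principle does not produce linear friction with constant coefficients. Riewe \cite{Riewe} noticed that the argument leaves room for half-order derivatives, and Lazo and Krumreich \cite{LK} recast his proposal in terms of Caputo derivatives.

To reach nonlinear systems, Lazo \cite{Lazo} and Lazo, Frederico and Carvalho-Neto \cite{LFC} applied the Caputo derivative to \emph{functions} of the position and the velocity:
\begin{equation}\label{LFC}
L\bigl(t,q,\dot q,\D f(q),\D g(\dot q)\bigr).
\end{equation}
Because the chain rule fails, each choice of $f$ and $g$ supplies new variables. The paper \cite{LFC} formulates a Noether-type theorem for \eqref{LFC}, and it proposes Lagrangians and conserved quantities for several chaotic third-order equations, known as jerk systems \cite{Sprott}. For the difficulties that time translations raise in fractional Noether theorems, see \cite{FM,CS}.

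In these works the fractional Euler--Lagrange equation is not itself the equation of motion. The two are linked by collapsing the time interval and replacing a right derivative by a left one, a procedure criticized in \cite{DY,KN}. Ways around it have been sought by changing the variational calculus or the derivative \cite{CI,Torres,KN}. The closest impossibility result known to us is that of Dreisigmeyer and Young \cite{DY}: the variation of a quadratic action cannot be a left derivative whose order is not an even integer. That theorem compares linear operators. It does not prevent a nonlinear action from having the right \emph{solutions}.

Here we ask how many fractional derivatives of functions a Lagrangian needs in order that its smooth extremals be exactly the solutions of a jerk equation, with no limit and with the ordinary notion of variation. We allow left Caputo derivatives of one order $\alpha\in(0,1)$ of any analytic functions of $(q,\dot q)$. We obtain three answers.
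\begin{itemize}
\item[(i)] Two derivatives are never enough, however small the region of phase space and however short the intervals. The same holds for \eqref{LFC} with any smooth $f$ and $g$ (Theorem~\ref{thm:two}).
\item[(ii)] The three derivatives of $\dot q$, $\dot q^2$ and $\dot q^3$ are enough for every smooth jerk equation, on short intervals and in bounded regions where $\ddot q$ stays away from zero (Theorem~\ref{thm:three}).
\item[(iii)] In a region containing a hyperbolic periodic orbit and a transverse homoclinic orbit, no finite number is enough for all lengths of the interval. If the equation is analytic and has such orbits, no analytic Lagrangian works even locally (Theorem~\ref{thm:main}), and there is no nontrivial autonomous analytic constant of motion in these variables (Corollary~\ref{cor:noether}).
\end{itemize}
Thus the idea of \cite{LFC} can be made exact locally, at the price of one more derivative, while the chaotic systems that motivated it are beyond any finite extension of this kind.

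The reason for (iii) is that a chaotic flow forgets its past exponentially fast, whereas a Caputo derivative forgets it like a power. By retiming remote homoclinic excursions we can adjust any finite number of Caputo derivatives independently, without changing the present position and velocity. The last step of this argument adapts an idea from the theory of subsums of series, due to Kakeya \cite{Kakeya} on the line and developed in higher dimensions by Kova\v{c} \cite{Kovac} and by Kova\v{c} and Tao \cite{KT}.

Section~\ref{sec:pre} collects the facts that we need about fractional calculus and homoclinic orbits. The results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} our conclusions.

\section{The Caputo Fractional Calculus and Chaotic Jerk Systems}\label{sec:pre}

Throughout, $0<\alpha<1$ is fixed, smooth means $C^\infty$, and analytic means real analytic on the whole space. The letter $C$ denotes constants that may change from line to line.

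\begin{definition}
The left and right Riemann--Liouville integrals of order $\beta>0$ are
\[
{}_aJ_t^\beta x=\frac1{\Gamma(\beta)}\int_a^t(t-s)^{\beta-1}x(s)\,ds,\qquad
{}_tJ_b^\beta x=\frac1{\Gamma(\beta)}\int_t^b(s-t)^{\beta-1}x(s)\,ds.
\]
The left Caputo derivative of $x\in C^1[a,b]$ is $\D x={}_aJ_t^{1-\alpha}\dot x$.
\end{definition}

The two integrals are injective, adjoint to each other, and each forms a semigroup in $\beta$ \cite{SKM}. With $\tau=t-a$, an integration by parts gives
\begin{equation}\label{marchaud}
\Gamma(1-\alpha)\,\D x=\int_0^\tau\frac{\dot x(t-\sigma)}{\sigma^\alpha}\,d\sigma
=\frac{x(t)-x(a)}{\tau^\alpha}+\alpha\int_0^\tau\frac{x(t)-x(t-\sigma)}{\sigma^{1+\alpha}}\,d\sigma .
\end{equation}

\begin{remark}
The passage to the jerk equation in \cite{LFC} replaces ${}_tD_b^{1/2}\,{}_a^CD_t^{1/2}$ by $-d/dt$ at the midpoint of a shrinking interval, where ${}_tD_b^{1/2}=-\frac d{dt}\,{}_tJ_b^{1/2}$. This should be regarded as a formal rule: for $x(t)=t$ the midpoint value is $\frac2\pi\bigl(\sqrt2-\ln(1+\sqrt2)\bigr)\approx0.34$ on every interval. We make no use of this rule.
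\end{remark}

A jerk equation is an equation
\begin{equation}\label{jerk}
\dddot q=F(q,\dot q,\ddot q),\qquad F\in C^\infty(\R^3).
\end{equation}
We call $y=(q,\dot q,\ddot q)$ the state, put $z=\Pi y=(q,\dot q)$, and write $\phi_t$ for the local flow. Functions of $z$ are also regarded as functions of $y$.

\begin{definition}
Equation \eqref{jerk} is \emph{chaotic in} an open set $U\subset\R^3$ if $U$ contains a hyperbolic periodic orbit $p$ and a second orbit along which the stable and unstable manifolds of $p$ meet transversally.
\end{definition}

We use the horseshoe theorem in Shilnikov's cross form.

\begin{theorem}[Horseshoe; see \cite{Smale,Sh67,SSTC}]\label{thm:horseshoe}
Let \eqref{jerk} be chaotic in $U$. Let $Q=[-1,1]^2$, and let $\Sigma:Q\to U$ be a sufficiently small smooth cross-section with $\Sigma(0,0)\in p$, whose axes $\Sigma(\cdot,0)$ and $\Sigma(0,\cdot)$ lie in the local unstable and stable manifolds of $p$, respectively. Then there are $C^1$ functions $A_i,B_i:Q\to[-1,1]$ and $r_i:Q\to(0,\infty)$, for $i=0,1$, such that
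\[
\phi_{-r_i(\xi,\eta)}\,\Sigma\bigl(\xi,B_i(\xi,\eta)\bigr)=\Sigma\bigl(A_i(\xi,\eta),\eta\bigr),
\]
and these orbit segments lie in $U$. The functions $A_i,B_i$ are $\frac12$-Lipschitz for the maximum norm, $A_0(0,0)=B_0(0,0)=0$, and no segment with $i=1$ lies on $p$.
\end{theorem}

A segment with $i=0$ makes many turns near $p$. A segment with $i=1$ makes many turns, follows the homoclinic excursion once, and makes many turns again.

\section{The Number of Fractional Derivatives in an Exact Lagrangian}\label{sec:main}

Given a smooth map $h=(h_1,\dots,h_N):\R^2\to\R^N$ and $L\in C^2(\R\times\R^2\times\R^N)$, consider
\begin{equation}\label{action}
S[q]=\int_a^bL\bigl(t,z(t),u(t)\bigr)\,dt,\qquad u(t)=\D h(q,\dot q).
\end{equation}
The function $L$ does not depend on the interval. The choice $h=(f(q),g(\dot q))$ gives \eqref{LFC}. A path is an \emph{extremal} if
\begin{equation}\label{variation}
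\int_a^b\Bigl[L_q\,\eta+L_{\dot q}\,\dot\eta+\partial_uL\cdot\D\bigl(h_q\eta+h_{\dot q}\dot\eta\bigr)\Bigr]dt=0
\qquad\text{for all }\eta\in C_c^\infty(a,b).
\end{equation}
For \eqref{LFC} this is the weak form of the Euler--Lagrange equation in \cite{LFC}.

\begin{definition}
Let $U\subset\R^3$ be open and non-empty, and let $0<T\le\infty$. A path $q\in C^\infty[a,b]$ is \emph{admissible} for $(U,T)$ if $0<b-a<T$ and all its states lie in $U$. The Lagrangian $L$ is \emph{compatible} with \eqref{jerk} on $(U,T)$ if every admissible solution is an extremal. It is \emph{exact} on $(U,T)$ if, in addition, every admissible extremal is a solution.
\end{definition}

We call $h$ \emph{reduced} if it is analytic and $1,h_1,\dots,h_N$ are linearly independent. Since $\D$ is linear and annihilates constants, any action with analytic $h$ can be written with a reduced one by discarding components. We may also add components on which $L$ does not depend.

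\subsection{Two fractional derivatives are not enough}

For a function $\ell(t,q,\dot q)$ let $\E\ell=\ell_q-\frac d{dt}\ell_{\dot q}$, a function of $(t,y)$. Define the vector
\[
G(\sigma,y)=\sigma\,\E h(y)-(1+\alpha)\,h_{\dot q}(y)\in\R^N .
\]
The first lemma expresses the conflict between a causal equation and the advanced term of the first variation, which also underlies \cite{DY}.

\begin{lemma}\label{lem:causal}
Let $L$ be compatible on $(U,T)$. For every admissible solution on $[a,b]$, the vector $P=\partial_uL(b,z(b),u(b))$ satisfies
\begin{equation}\label{causal}
P\cdot G\bigl(\sigma,y(b-\sigma)\bigr)=0,\qquad 0\le\sigma\le b-a .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta\in C_c^\infty(a,b)$. The solution is an extremal on $[a,b']$ for all $b'\le b$ close to $b$, so the continuous integrand in \eqref{variation} vanishes at $t=b$. By \eqref{marchaud} and an integration by parts,
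\[
0=P\cdot\int_a^b\frac{h_q\eta+h_{\dot q}\dot\eta}{(b-s)^{1+\alpha}}\,ds
=\int_a^b\frac{P\cdot G(b-s,y(s))}{(b-s)^{2+\alpha}}\,\eta(s)\,ds .
\]
Since $\eta$ is arbitrary, \eqref{causal} follows.
\end{proof}

\begin{lemma}\label{lem:spurious}
Let $L$ be compatible on $(U,T)$, and let $q$ be an admissible solution on $[a,b]$. Suppose that $\partial_uL=0$ in a neighbourhood of $(b,z(b),u(b))$. Then near this point $L=\ell(t,z)$, with $\E\ell=0$ near $(b,y(b))$, and $L$ is not exact on $(U,T)$.
\end{lemma}

\begin{proof}
On a small open box $\mathcal B$ around the point we have $L=\ell(t,z)$. If $(b',y')$ is close to $(b,y(b))$, the solution on $[a,b']$ with final state $y'$ is admissible and ends in $\mathcal B$. Variations supported near $b'$ give $\E\ell(b',y')=0$. Hence $\E\ell=0$ on an open neighbourhood $\mathcal N$ of $(b,y(b))$.

Choose $\delta>0$ so that $(t,z,u)\in\mathcal B$ and $(t,y)\in\mathcal N$ along $q$ for $b-2\delta\le t\le b$. Let $\tilde q=q+\eta_0$, where $\eta_0\in C_c^\infty(b-\delta,b)$ is non-zero and small in $C^2$. Then $\tilde q$ is admissible and has the same two properties. Every variation is the sum of one supported in $(a,b-\delta)$ and one supported in $(b-2\delta,b)$. For the first, the integrands in \eqref{variation} for $q$ and $\tilde q$ agree on $[a,b-\delta]$ and both vanish afterwards. For the second, the integral vanishes because $\E\ell=0$. So $\tilde q$ is an extremal. It is not a solution, because it differs from $q$ and has the same initial state.
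\end{proof}

\begin{theorem}\label{thm:two}
Suppose that $h$ is analytic and $N\le2$, or that $h=(f(q),g(\dot q))$ with $f$ and $g$ smooth. Then no Lagrangian in \eqref{action} is exact for \eqref{jerk} on any $(U,T)$.
\end{theorem}

\begin{proof}
Suppose that $L$ is exact. In the analytic case we may assume that $h$ is reduced and $N=2$. In the other case, shrink $U$ to a box on which each of $f'$ and $g'$ vanishes either nowhere or identically. A constant $f$ or $g$ contributes nothing, and we replace it by the identity function, on which $L$ does not depend. So we may assume $f'g'\ne0$ on $U$. We parametrize the admissible solutions by $(b,\tau,y(b))$, with $\tau=b-a$; the parameters form an open subset of $\R^5$.

\emph{Step 1: $P=0$ for all admissible solutions.} The value and the first derivative of \eqref{causal} at $\sigma=0$ give, at the final state,
\begin{equation}\label{twocond}
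P\cdot h_{\dot q}=0,\qquad P\cdot\bigl(h_q+\alpha\dot q\,h_{q\dot q}+\alpha\ddot q\,h_{\dot q\dot q}\bigr)=0 .
\end{equation}
For $h=(f,g)$ this yields $P_2=0$ and then $P_1=0$. Let $h$ be reduced, and suppose that $P\ne0$ on an open set of parameters. If $h_{\dot q}\equiv0$, we apply \eqref{causal} to a solution with $\dot q(b)\ne0$. It shows that $P\cdot h$ is constant on an interval of values of $q$, which is impossible.

Otherwise we may assume $h_{\dot q}\neq0$ at the final state. Then $P$ is parallel to a smooth unit vector $\lambda(z)$ orthogonal to $h_{\dot q}(z)$. As $\ddot q$ varies freely in \eqref{twocond}, on a rectangle of values of $z$ we have
\[
\lambda\cdot h_{\dot q\dot q}=0,\qquad\lambda\cdot(h_q+\alpha\dot q\,h_{q\dot q})=0 .
\]
By the first identity, $\lambda_{\dot q}$ is orthogonal to $h_{\dot q}$ as well as to $\lambda$, so $\lambda=\lambda(q)$. By the second, for fixed $q$ the analytic function $\varphi(v)=\lambda(q)\cdot h_q(q,v)$ solves $\varphi+\alpha v\varphi'=0$ on $\R$. Its Taylor coefficients at $v=0$ must vanish, so $\varphi\equiv0$. Hence $\lambda\cdot h_{q\dot q}=0$, which gives $\lambda_q=0$ in the same way. Thus $\lambda$ is constant and so is $\lambda\cdot h$, a contradiction.

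\emph{Step 2: the final values $(b,z,u)$ cover an open set.} Fix $z(b)$, let $c=\ddot q(b)$, and put $H(\sigma)=h(z(b))-h(z(b-\sigma))$. By \eqref{marchaud},
\begin{equation}\label{columns}
\Gamma(1-\alpha)\,\partial_\tau u=\tau^{-\alpha}H'(\tau),\qquad
\Gamma(1-\alpha)\,\partial_cu=\int_0^\tau\sigma^{-\alpha}\,\partial_cH'(\sigma)\,d\sigma .
\end{equation}
We claim that these vectors are independent for some final state in $U$ and all small $\tau$. If $dh$ has rank two somewhere in $U$, take such a state with $\dot q\ne0$. Then $H'(0)=\dot qh_q+ch_{\dot q}$ and $\partial_cH'(0)=h_{\dot q}$ are independent, and the claim follows.

In the remaining case $h$ is reduced and, locally, $h_2=\Theta(h_1)$ with $\Theta$ not affine. Choose a state at which $\Theta''\ne0$ and $r=\frac d{dt}h_1\ne0$, and at which $\partial_{\dot q}h_1\ne0$ unless this derivative vanishes identically. Since $\partial_cz(b-\sigma)=(\frac12\sigma^2+O(\sigma^3),-\sigma+O(\sigma^2))$, we have
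\[
H_1=r\sigma+O(\sigma^2),\qquad\partial_cH_1=r'\sigma^n+O(\sigma^{n+1}),
\]
with $r'\ne0$ and $n\in\{1,2\}$. After a constant linear change of the components, $H_2$ is a smooth function of $H_1$ of the form $H_1^2+O(H_1^3)$. The determinant of the vectors \eqref{columns} is then asymptotic to
\[
2r^2r'\,\tau^{n+1-2\alpha}\Bigl(\frac{n+1}{n+1-\alpha}-\frac n{n-\alpha}\Bigr)\ne0 ,
\]
which proves the claim.

Consequently $(b,\tau,y(b))\mapsto(b,z(b),u(b))$ is a local diffeomorphism at some admissible solution. By Step 1, $\partial_uL=0$ on its image, and Lemma~\ref{lem:spurious} contradicts exactness.
\end{proof}

\subsection{Exact Lagrangians with three fractional derivatives}

Fix $\kappa\in\R$ and let $w=\dot q+\kappa q$; the principal case is $\kappa=0$. With $v_j=\D(w^j)$, define
\begin{equation}\label{mdef}
\begin{aligned}
m_1&=(1-\alpha)\Gamma(1-\alpha)\,v_1,\\
m_2&=(2-\alpha)\Gamma(1-\alpha)\,\bigl(wv_1-\tfrac12v_2\bigr),\\
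m_3&=(3-\alpha)\Gamma(1-\alpha)\,\bigl(w^2v_1-wv_2+\tfrac13v_3\bigr).
\end{aligned}
\end{equation}
Both $m_2$ and $m_3$ would vanish if the ordinary chain rule held. Writing $\tau=t-a$ and $W(\sigma)=w(t)-w(t-\sigma)$, we find instead
\begin{equation}\label{mint}
m_j=(j-\alpha)\int_0^\tau\frac{W^{j-1}W'}{\sigma^\alpha}\,d\sigma
=\frac{j-\alpha}j\Bigl[\frac{W(\tau)^j}{\tau^\alpha}+\alpha\int_0^\tau\frac{W^j}{\sigma^{1+\alpha}}\,d\sigma\Bigr].
\end{equation}
If $\dot w=c$ is constant, then $m_j=c^j\tau^{j-\alpha}$. This suggests that $m_2$ and $m_3$ reveal the elapsed time and the acceleration, so that along solutions they predict $m_1$. The next lemma constructs the prediction and shows that its error detects departures from \eqref{jerk}.

\begin{lemma}\label{lem:residual}
Let $V\subset\R^3$ be bounded and open, with $\ddot q+\kappa\dot q\ne0$ on $\overline V$. There are $T>0$ and a smooth function $\Psi(z,m_2,m_3)$ on $\{m_2>0,\ m_3\ne0\}$ with the following property. Let $q$ and $\bar q$ be admissible for $(V,T)$ on $[a,b]$, with the same initial state, let $\bar q$ be a solution, and put $d=\dot q-\dot{\bar q}$. Then $R=m_1-\Psi$ is defined along $q$ for $t>a$, and
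\begin{itemize}
\item[(a)] $|R-\Gamma(2-\alpha)\,\D d|\le C\tau^{-\alpha}\max_{[a,t]}|d|$, with $C$ independent of $t$; in particular $R=0$ along solutions;
\item[(b)] if $d=\lambda\tau^\nu+O(\tau^{\nu+1})$ for an integer $\nu\ge2$, then $R=\lambda I_\nu\tau^{\nu-\alpha}+O(\tau^{\nu+1-\alpha})$, where $I_\nu>0$ depends only on $\nu$ and $\alpha$.
\end{itemize}
If $F=0$ and $\kappa=0$, one may take $T=\infty$ and $\Psi=m_2^2/m_3$.
\end{lemma}

\begin{proof}
Along an admissible path $\dot w$ has one sign, so $m_2>0$ and $m_3$ has the sign of $\dot w$. The substitution $q\to-q$ turns \eqref{jerk} into another jerk equation and $m_j$ into $(-1)^jm_j$. It therefore suffices to treat $\dot w>0$.

\emph{Construction of $\Psi$.} Use $(z,c)$, with $c=\dot w$, as coordinates for the state. The equation prescribes $\dot c$ as a smooth function of $(z,c)$. Multiply this function by a cutoff that equals $1$ on $V\cap\{c>0\}$ and has compact support in the half-space $\{c>0\}$. The modified flow is complete and preserves the half-space. For its solution of duration $\tau$ with final state $(z,c)$, the substitution $\sigma=\tau\theta$ in \eqref{mint} gives
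\[
m_j=c^j\tau^{j-\alpha}\mu_j(\tau,z,c).
\]
Here $\mu_j$ is smooth and positive for $\tau\ge0$. It equals $1$ for $\tau=0$, and also for $\tau\le1$ and $(z,c)$ outside a compact subset of the half-space.

Let $\omega_0$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $T\le\frac12$ define
\[
x_j=j\log c+(j-\alpha)\log\tau+E_j,\qquad E_j=\omega_0(\tau/T)\log\mu_j .
\]
The gradient of $E_j$ in the variables $(z,\log\tau,\log c)\in\R^4$ is at most $C\min(\tau,T)$, with $C$ independent of $T$. The linear part of the map $(\log c,\log\tau)\mapsto(x_2,x_3)$ has determinant $2(3-\alpha)-3(2-\alpha)=\alpha\ne0$. By the contraction principle, for small $T$ the map $(z,\log c,\log\tau)\mapsto(z,x_2,x_3)$ is a diffeomorphism of $\R^4$ with Lipschitz inverse. Write $\hat\tau(z,x_2,x_3)$ for the time recovered from this inverse. Then $x_1=\psi(z,x_2,x_3)$, where
\begin{equation}\label{psi}
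\psi=2x_2-x_3+E,\qquad|\nabla E|\le C\min(\hat\tau,T),
\end{equation}
and $\log\hat\tau$ is Lipschitz. Set $\Psi=\exp\psi(z,\log m_2,\log m_3)$. By construction $R=0$ along admissible solutions. If $F=0$ and $\kappa=0$, then $\mu_j\equiv1$ and $E=0$, and no restriction on $T$ is needed.

\emph{Proof of (a).} Bars refer to $\bar q$, and $\Delta$ denotes the difference between the values along $q$ and $\bar q$. Put $\|d\|=\max_{[a,t]}|d|$. We have $\Delta w=d+\kappa\int_a^td$ and $|\Delta z|\le C\|d\|$. Both $m_j$ and $\bar m_j$ are comparable to $\tau^{j-\alpha}$. For $j=2,3$, the bound $|\Delta(W^j)|\le C\sigma^{j-1}\|d\|$ and the second form of \eqref{mint} give $|\Delta m_j|\le C\tau^{j-1-\alpha}\|d\|$. Hence $|\Delta\log m_j|\le C\|d\|/\tau$, and so $|\Delta\psi|\le C\|d\|/\tau\le C$. Since $\bar\Psi=\bar m_1$, it follows that $|\Delta\Psi|\le C\tau^{-\alpha}\|d\|$. Finally,
\[
R=\Delta m_1-\Delta\Psi,\qquad\Delta m_1=\Gamma(2-\alpha)\bigl(\D d+\kappa\,{}_aJ_t^{1-\alpha}d\bigr),
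\]
which proves (a).

\emph{Proof of (b).} Let $c_0=\dot w(a)$ and $\sigma=\tau\theta$. Both $W$ and $\bar W$ equal $c_0\sigma(1+O(\tau))$, and
\[
\Delta W=\theta\tau^\nu\bigl(\lambda e_\nu(\theta)+O(\tau)\bigr),\qquad
e_\nu(\theta)=\frac{1-(1-\theta)^\nu}\theta=\sum_{i=0}^{\nu-1}(1-\theta)^i .
\]
Substitution in \eqref{mint} gives, for $j=1,2,3$,
\[
\Delta\log m_j=\frac\lambda{c_0}\,b_j\,\tau^{\nu-1}+O(\tau^\nu),\qquad
b_j=(j-\alpha)\Bigl[1+\alpha\int_0^1\theta^{j-1-\alpha}e_\nu(\theta)\,d\theta\Bigr].
\]
On the segment joining the two arguments of $\psi$ we have $\hat\tau\le C\tau$. So \eqref{psi} gives $\Delta\psi=2\Delta\log m_2-\Delta\log m_3+O(\tau^\nu)$. Since $R=\bar m_1(e^{\Delta\log m_1}-e^{\Delta\psi})$, the expansion in (b) holds with $I_\nu=b_1-2b_2+b_3$. The terms outside the integrals cancel, and
\[
I_\nu=\alpha\int_0^1e_\nu(\theta)\,\frac d{d\theta}\bigl[\theta^{1-\alpha}(1-\theta)^2\bigr]d\theta
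=-\alpha\int_0^1e_\nu'(\theta)\,\theta^{1-\alpha}(1-\theta)^2\,d\theta .
\]
This is positive, because $e_\nu$ is strictly decreasing for $\nu\ge2$.
\end{proof}

We now apply the classical device of squaring a residual. The point to be proved is that it creates no additional smooth extremals.

\begin{theorem}\label{thm:three}
In each of the following cases \eqref{jerk} has a smooth, autonomous, non-negative Lagrangian that is exact on $(U,T)$.
\begin{itemize}
\item[(i)] $U$ is bounded, $\ddot q\ne0$ on $\overline U$, and $T$ is small enough. Here $h=(\dot q,\dot q^2,\dot q^3)$.
\item[(ii)] $U$ is bounded, $(\dot q,\ddot q)\ne(0,0)$ on $\overline U$, and $T$ is small enough. Here $h$ consists of six polynomials.
\item[(iii)] $F=0$, $U=\{\ddot q\ne0\}$ and $T=\infty$. Here $h=(\dot q,\dot q^2,\dot q^3)$ and $L$ is a polynomial.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the Lagrangian.} In cases (i) and (iii), take $R$ from Lemma~\ref{lem:residual} with $\kappa=0$. In (iii), any two admissible paths lie in a set $V$ to which the lemma applies.

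In case (ii), choose $\delta>0$ so that $\ddot q\ne0$ on the closure of $V_0=U\cap\{|\dot q|<5\delta\}$. Then choose $\kappa$ so large that $\ddot q+\kappa\dot q\ne0$ on the closure of $V_1=U\cap\{|\dot q|>\delta\}$. Let $R_0$ and $R_1$ be the residuals for $(V_0,0)$ and $(V_1,\kappa)$, and put
\[
R=\vartheta(\dot q)R_0+(1-\vartheta(\dot q))R_1 ,
\]
where $0\le\vartheta\le1$ is smooth, $\vartheta=1$ for $|\dot q|\le2\delta$, and $\vartheta=0$ for $|\dot q|\ge4\delta$. Decrease $T$ so that $\dot q$ varies by less than $\delta/2$ along admissible paths. If $\dot q(t)$ lies in the support of the weight of $R_i$, then $q$, and every admissible path with the same initial state, lies in $V_i$. Hence $R$ is defined along admissible paths for $t>a$, and it satisfies (a) and (b).

In cases (i) and (ii), $R$ is the sum of a globally smooth function and a smooth function on an open set $\Omega$ in the space of $z$ and the variables $m_2,m_3$ (two pairs of them in case (ii)). Choose a smooth $\chi>0$ on $\Omega$ such that $\rho=\chi R$ extends by zero to a globally smooth function. One may take $\chi=\sum_k\delta_k\chi_k$, with $(\chi_k)$ a partition of unity with compact supports in $\Omega$ and $\delta_k>0$ decreasing fast enough. In case (iii) take $\chi=m_3$, so that $\rho=m_1m_3-m_2^2$. Set
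\[
L=\tfrac12\rho^2 .
\]
Along admissible solutions $\rho=0$, so they are extremals.

\emph{Step 2: an admissible extremal satisfies $R=0$.} Fix $a'\in(a,b)$, take $\eta\in C_c^\infty(a',b)$, and put $\zeta=\dot\eta$. For $j=2,3$, the kernel $W^{j-1}\sigma^{-1-\alpha}$ obtained by varying \eqref{mint} is $\sigma^{-\alpha}$ times a continuous function. Thus, on $[a',b]$,
\[
\delta\rho=A(t)\,{}_{a'}J_t^{1-\alpha}\dot\zeta+K_0(t)\zeta(t)+\int_{a'}^t\frac{K_1(t,s)}{(t-s)^\alpha}\,\zeta(s)\,ds ,
\]
where $A=\Gamma(2-\alpha)\chi$ does not vanish and $A,K_0,K_1$ are continuous. The terms containing $\eta=\int_{a'}^t\zeta$ are included in $K_1$. The integral $\int\rho\,\delta\rho\,dt$ vanishes for all test functions $\zeta$ of mean zero. Extended by the same formula to all test functions, it therefore equals $\lambda\int\zeta\,dt$ for some constant $\lambda$. Taking adjoints, we obtain in the sense of distributions
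\[
-\frac d{dt}\,{}_tJ_b^{1-\alpha}(A\rho)=\varphi,\qquad
\varphi(t)=\lambda-K_0(t)\rho(t)-\int_t^b\frac{K_1(s,t)}{(s-t)^\alpha}\,\rho(s)\,ds .
\]
The function $\varphi$ is continuous and ${}_tJ_b^{1-\alpha}(A\rho)$ vanishes at $b$. Hence ${}_tJ_b^{1-\alpha}(A\rho)={}_tJ_b^1\varphi$, that is,
\begin{equation}\label{adjoint}
A\rho={}_tJ_b^\alpha\varphi .
\end{equation}
It follows that $\rho(b)=0$, that $\varphi(b)=\lambda$, and that $\Gamma(1+\alpha)A\rho=(\lambda+o(1))(b-t)^\alpha$ as $t\to b$. But $\rho$ is smooth up to $b$, so $\lambda=0$.

Now let $\rho^*(t)=\max_{[t,b]}|\rho|$, so that $|\varphi|\le C\rho^*$. If $\rho$ vanishes on $[t_0,b]$, then \eqref{adjoint} gives $\rho^*(t)\le C(t_0-t)^\alpha\rho^*(t)$ for $t<t_0$. So $\rho$ vanishes on a further interval of fixed length. Starting from $t_0=b$ we reach $a'$, which was arbitrary. Thus $R=0$ on $(a,b]$.

\emph{Step 3: an admissible path with $R=0$ is a solution.} Let $\bar q$ be the solution with the same initial state, on any interval $[a,b']\subset[a,b]$ on which it is admissible. The smooth function $d=\dot q-\dot{\bar q}$ has $d(a)=\dot d(a)=0$. By (b) it has no first non-zero Taylor coefficient at $a$. Hence $M_\nu=\sup|d|/\tau^\nu$ is finite for every $\nu$. By (a) and the identity $d={}_aJ_t^\alpha\,\D d$,
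\[
|d|\le CM_\nu\,{}_aJ_t^\alpha\tau^{\nu-\alpha}=CM_\nu\frac{\Gamma(\nu+1-\alpha)}{\Gamma(\nu+1)}\,\tau^\nu ,
\]
with $C$ independent of $\nu$. The quotient of gamma functions tends to zero, so $M_\nu=0$ for large $\nu$. Thus $\bar q=q$ for as long as $\bar q$ stays in $U$, and by continuation on all of $[a,b]$.
\end{proof}

\begin{remark}
Smoothness of the path up to $t=b$ was used to obtain $\lambda=0$; we make no claim about extremals that are singular at an endpoint. Note also that the fractional momenta $\partial_uL$ vanish along solutions. In cases (i) and (iii) this is forced for every compatible Lagrangian with the same $h$. Indeed, \eqref{causal} then says that $P\cdot h_{\dot q}(y(b-\sigma))$ is a multiple of $\sigma^{1+\alpha}$. Being smooth, it is zero, and since $\dot q$ is not constant, $P=0$.
\end{remark}

\subsection{The obstruction for chaotic systems}

We need two more lemmas. The first says that an analytic function of position and velocity always notices a homoclinic excursion.

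\begin{lemma}\label{lem:rigid}
Let $p$ be a hyperbolic periodic orbit of \eqref{jerk}, let $\omega$ be one of its periods, and let $\gamma\ne p$ be homoclinic to $p$.
\begin{itemize}
\item[(a)] At some point $p_0\in p$, the restriction of $\Pi$ to the local unstable manifold of $p$ is a local diffeomorphism.
\item[(b)] If $\varphi(q,\dot q)$ is analytic and $\omega$-periodic along $\gamma$, then $\varphi$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
The flow, stable and unstable directions along $p$ are spanned by vectors $(v,\dot v,\ddot v)$, for three independent solutions $v$ of the linearized equation. The Wronskian of two of them cannot vanish on an interval, for they would then be proportional on a subinterval and hence everywhere. So, at a dense set of points of $p$, the projections of the three directions are pairwise independent. This proves (a).

For (b), let $y\in p$. The orbit $\gamma$ meets the strong stable curve of $y$ at a point $y'$. The distinct points $\phi_{n\omega}y'$ converge to $y$ along this curve, and $\varphi$ has the same value at all of them. That value is therefore $\varphi(y)$, and $d\varphi$ annihilates the stable direction at $y$. The same holds for the unstable direction. Consequently $d\varphi=0$ on $\Pi p$. So $\varphi$ is constant on $p$ and has the same constant value on $\gamma$.

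Near $p_0$, the local unstable manifold contains arcs of $\gamma$ that are disjoint from $p$ and converge to an arc of $p$. By (a), their projections have the same properties in the plane. On every line that crosses the projected arc of $p$ transversally near $\Pi p_0$, the function $\varphi$ thus takes this value on a set with an accumulation point. By analyticity it does so on the whole line. These lines cover an open set, so $\varphi$ is constant.
\end{proof}

The second lemma is a statement about subsums in the spirit of \cite{Kakeya,Kovac,KT}. We need a version in which the increments are only asymptotically additive.

\begin{lemma}\label{lem:subsums}
Let $\beta_1,\dots,\beta_N>1$ be distinct, and let $v$ map the finitely supported sequences $\eps\in\{0,1\}^{\mathbb N}$ to $\R^N$. Suppose that changing $\eps_k$ from $0$ to $1$ increases each $v_i$ by $k^{-\beta_i}(1+o(1))$ as $k\to\infty$, uniformly in the other digits. Then the closure of the range of $v$ contains a ball.
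\end{lemma}

\begin{proof}
We use the maximum norm. Put $e(s)=(s^{-\beta_i})_i$, $c=\frac12\int_1^2e\,ds$, $\beta=\max\beta_i$ and $D_K=\operatorname{diag}(K^{\beta_i-1})$. The Gram matrix of the components of $e$ on $[1,2]$ is invertible. Hence, for some $\delta>0$, every $x$ with $|x-c|\le\delta$ equals $\int_1^2\varrho\,e\,ds$ for a function $\varrho=\frac12+\lambda\cdot e$ with values in $[0,1]$ and $|\lambda|\le1$.

Given such an $x$, choose digits $\eps_k$, for $K\le k<2K$, so that all partial sums of $\eps_k-\varrho(k/K)$ lie in $[-1,1]$. Inserting these digits in place of zeros changes $v$ by a vector $\Delta$. By the hypothesis and summation by parts,
\[
D_K\Delta=\frac1K\sum_{k=K}^{2K-1}\eps_k\,e(k/K)+o(1)=x+o(1),
\]
uniformly in $x$ and in the other digits. Fix $K_0$ so that the error is at most $2^{-\beta}\delta$ for $K\ge K_0$, and let $K_l=2^lK_0$.

Given a target $v^*$, we construct sequences $\eps^l$ supported below $K_l$, starting from $\eps^0=0$, such that
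\[
|D_{K_l}w_l|\le\delta,\qquad\text{where}\quad w_l=v^*-v(\eps^l)-\sum_{m\ge l}D_{K_m}^{-1}c .
\]
For $l=0$ this holds for all $v^*$ in a ball. Given $\eps^l$, fill the block $K_l\le k<K_{l+1}$ using $x=c+D_{K_l}w_l$. Then $D_{K_l}w_{l+1}=x-D_{K_l}\Delta$ has norm at most $2^{-\beta}\delta$, so $|D_{K_{l+1}}w_{l+1}|\le\delta$. Since all $\beta_i>1$, we conclude that $v(\eps^l)\to v^*$.
\end{proof}

For a solution with bounded state on $(-\infty,0]$, write $Y(\sigma)=y(-\sigma)$ and call $\sigma$ the age. By \eqref{marchaud}, as $a\to-\infty$ the vector $u(0)$ converges to
\begin{equation}\label{uinf}
u_\infty=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{h(Y(0))-h(Y(\sigma))}{\sigma^{1+\alpha}}\,d\sigma .
\end{equation}
The values $(z,u)$ along solutions depend on only four parameters, the state and the elapsed time. The next theorem shows that, for a chaotic equation, they are nevertheless dense in an open subset of $\R^{2+N}$, for every $N$.

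\begin{theorem}\label{thm:fill}
Let \eqref{jerk} be chaotic in $U$ and let $h$ be reduced. There is a family $\mathcal F$ of solutions on $(-\infty,0]$, with states in a compact subset of $U$, such that:
\begin{itemize}
\item[(a)] the closure of the set of points $(z(0),u_\infty)$, taken over $\mathcal F$, contains a non-empty open set $\mathcal O\subset\R^{2+N}$;
\item[(b)] for each member of $\mathcal F$, the vectors $G(\sigma,Y(\sigma))$, $\sigma\ge0$, span $\R^N$;
\item[(c)] one fixed state $p_0$ is a limit point of $Y(\sigma)$, as $\sigma\to\infty$, for every member of $\mathcal F$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: solutions with a prescribed past.} Take $p_0$ from Lemma~\ref{lem:rigid}(a), and a section $\Sigma$ as in Theorem~\ref{thm:horseshoe} with $\Sigma(0,0)=p_0$. By the implicit function theorem, for $(z,\eta)$ near $(\Pi p_0,0)$ the equation $\Pi\phi_s\Sigma(\xi,\eta)=z$ has a small smooth solution $s=s_z(\eta)$, $\xi=\xi_z(\eta)$. Shrink the section in the $\eta$ direction and rescale $\eta$. We may then assume that, for all $z$ in a closed disc $Z$, the function $\xi_z$ maps $[-1,1]$ into itself and is $\frac12$-Lipschitz, and that these short orbit segments lie in $U$. Now take $A_i,B_i,r_i$ from Theorem~\ref{thm:horseshoe}, and put $\omega=r_0(0,0)$, a period of $p$.

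Fix $z\in Z$. For a sequence of symbols $x_n\in\{0,1\}$, consider
\begin{equation}\label{chain}
\xi_0=\xi_z(\eta_0),\qquad\xi_n=A_{x_n}(\xi_{n-1},\eta_n),\qquad\eta_{n-1}=B_{x_n}(\xi_{n-1},\eta_n)\qquad(n\ge1).
\end{equation}
The right-hand sides define a contraction on sequences in $Q$, so there is a unique solution, which we call a chain. It determines a solution of \eqref{jerk} with $\Pi Y(0)=z$ that passes through $\Sigma(\xi_n,\eta_n)$ at the ages
\[
\sigma_0=s_z(\eta_0),\qquad\sigma_n=\sigma_{n-1}+r_{x_n}(\xi_{n-1},\eta_n).
\]
The equations for the $n$th point involve only the points with indices $n-1,n,n+1$, and they are $\frac12$-Lipschitz. By iteration we obtain the following \emph{locality estimate}: if two chains obey the same equations at all indices at distance less than $l$ from $n$, then their $n$th points differ by at most $2^{1-l}$.

The same construction works for $n\in\mathbb Z$, without the first equation in \eqref{chain}. The sequence of zeros gives $p$. The sequence with a single $1$, at $n=0$, gives an orbit $\gamma\ne p$. We parametrize it by age, with crossing ages $\hat\sigma_n$ and $\hat\sigma_0=0$. By locality its $n$th point is $O(2^{-|n|})$, and $\hat\sigma_n-\hat\sigma_{n-1}=\omega+O(2^{-|n|})$. Thus $\gamma$ is homoclinic to $p$, and
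\[
d(\sigma)=h(\gamma(\sigma))-h(\gamma(\sigma-\omega))
\]
is $O(2^{-|n|})$ on $[\hat\sigma_n,\hat\sigma_{n+1}]$. In particular $d$ decays exponentially in both directions.

For a finitely supported $\eps\in\{0,1\}^{\mathbb N}$, place the symbol $1$ at the indices $k^2+\eps_k$, $k\ge1$, and the symbol $0$ elsewhere. Let $\mathcal F$ consist of the resulting solutions, for all $\eps$ and all $z\in Z$. By locality the crossings with index $k^2+k$ converge to $p_0$, which proves (c).

\emph{Step 2: moving one excursion.} Let $\eps_k=0$, and let primes refer to the sequence obtained by changing this digit to $1$. We write $\approx$ for equality up to $O(k2^{-k})$, uniformly in the other digits and in the age. Put $t_k=\sigma_{k^2}$. By locality, the $n$th flight time differs from $\omega$ by $O(2^{-l})$, where $l$ is the distance from $n$ to the index $0$ or to the nearest symbol $1$. Summing, we get
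\begin{equation}\label{tk}
t_k=\omega k^2+O(k).
\end{equation}

The $n$th points of the two chains differ by $O(2^{-|n-k^2|})$. Hence $\sigma_n'\approx\sigma_n$ for $n\le k^2-k$. In the window $n=k^2+j$, $|j|\le k$, the two chains are within $O(2^{-k})$ of the points of the homoclinic chain with indices $j$ and $j-1$, respectively. With $t'=\sigma'_{k^2+1}$, this gives
\[
\sigma_{k^2+j}\approx t_k+\hat\sigma_j,\qquad\sigma'_{k^2+j}\approx t'+\hat\sigma_{j-1}\qquad(|j|\le k).
\]
Taking $j=-k$ we find $t'\approx t_k+\omega$. Taking $j=k$ we then find $\sigma'_{k^2+k}\approx\sigma_{k^2+k}$. The differences of all later flight times have sum $O(2^{-k})$, so $\sigma_n'\approx\sigma_n$ for every $n\ge k^2+k$.

The flight times are bounded, and the flow is Lipschitz for bounded times near the compact set in question. Therefore $Y'(\sigma)\approx Y(\sigma)$ at ages outside the window, where also $d(\sigma-t_k)\approx0$. Inside the window,
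\begin{equation}\label{window}
Y(\sigma)\approx\gamma(\sigma-t_k),\qquad Y'(\sigma)\approx\gamma(\sigma-t_k-\omega).
\end{equation}
Thus $h(Y(\sigma))-h(Y'(\sigma))\approx d(\sigma-t_k)$ for all $\sigma\ge0$. For large $k$ and $0\le\sigma\le1$, the left-hand side is $O(\sigma k2^{-k})$: it vanishes at $\sigma=0$, and the derivative of $h$ along the flow is a smooth function of the state. By \eqref{uinf},
\begin{equation}\label{flip}
u_\infty'-u_\infty\approx\frac\alpha{\Gamma(1-\alpha)}\int_1^\infty\frac{d(\sigma-t_k)}{\sigma^{1+\alpha}}\,d\sigma .
\end{equation}

\emph{Step 3: proof of (a).} Since $d$ decays exponentially, Taylor expansion of the kernel shows that the right-hand side of \eqref{flip} has the asymptotic expansion
\[
\sum_{j\ge0}M_j\,t_k^{-1-\alpha-j},\qquad
M_j=\frac\alpha{\Gamma(1-\alpha)}\binom{-1-\alpha}j\int_\R\sigma^jd(\sigma)\,d\sigma .
\]
The vectors $M_j$ span $\R^N$. Indeed, the binomial coefficients are non-zero, so if $\lambda\cdot M_j=0$ for all $j$, then all moments of $\lambda\cdot d$ vanish. Its Fourier transform is analytic, so $\lambda\cdot d=0$. This means that $\lambda\cdot h$ is $\omega$-periodic along $\gamma$. By Lemma~\ref{lem:rigid}(b) it is constant, and $\lambda=0$ because $h$ is reduced.

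Let $j_1<\dots<j_N$ be the indices at which the span of $M_0,\dots,M_j$ increases. In the basis $M_{j_1},\dots,M_{j_N}$, the $i$th coordinate of $M_j$ is zero for $j<j_i$. So the $i$th coordinate of $u_\infty'-u_\infty$ is $t_k^{-1-\alpha-j_i}(1+o(1))$. By \eqref{tk}, after rescaling the coordinates, the map $\eps\mapsto u_\infty$ satisfies the hypothesis of Lemma~\ref{lem:subsums} with $\beta_i=2(1+\alpha+j_i)$.

Let $\mathcal M$ be the closure in (a). We have shown that for each $z\in Z$ there is a ball $B$, with rational centre and radius, such that $\{z\}\times B\subset\mathcal M$. For fixed $B$ the set of such $z$ is closed. By Baire's theorem one of these countably many sets has an interior point, which proves (a).

\emph{Step 4: proof of (b).} Suppose that $\lambda\cdot G(\sigma,Y(\sigma))=0$ for all $\sigma\ge0$, and let $\varphi=\lambda\cdot h$. Take $\sigma=t_k+s$ with $s$ fixed; recall that $\eps_k=0$ for large $k$. By \eqref{tk} and \eqref{window},
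\[
(t_k+s)\,\E\varphi(\gamma(s))-(1+\alpha)\,\varphi_{\dot q}(\gamma(s))=O(k^32^{-k}).
\]
Letting $k\to\infty$, we obtain $\E\varphi=0$ and then $\varphi_{\dot q}=0$ along $\gamma$. Hence also $\varphi_q=0$ along $\gamma$, so $\varphi$ is constant on $\gamma$. Lemma~\ref{lem:rigid}(b) again gives $\lambda=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \eqref{jerk} be chaotic in $U$, and let $h:\R^2\to\R^N$ be analytic, with $N$ arbitrary.
\begin{itemize}
\item[(i)] No $C^2$ Lagrangian in \eqref{action} is exact on $(U,\infty)$.
\item[(ii)] Suppose that $F$ and $L$ are analytic, and that $L$ is compatible on $(U',T)$ for some non-empty open $U'\subset\R^3$ and some $T>0$. Then $L$ is a null Lagrangian: every smooth path is an extremal.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $h$ is reduced.

(i) Suppose that $L$ is compatible on $(U,\infty)$. Translate a member of $\mathcal F$ so that it ends at an arbitrary time $b$, apply Lemma~\ref{lem:causal} on $[a,b]$, and let $a\to-\infty$. We obtain
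\[
\partial_uL(b,z,u_\infty)\cdot G(\sigma,Y(\sigma))=0\qquad\text{for all }\sigma\ge0 .
\]
By Theorem~\ref{thm:fill}(b), $\partial_uL(b,z,u_\infty)=0$. By Theorem~\ref{thm:fill}(a) and continuity, $\partial_uL=0$ on $\R\times\mathcal O$. Some member of $\mathcal F$ has $(z,u_\infty)\in\mathcal O$, and its restriction to a long finite interval is an admissible solution with $(z(b),u(b))\in\mathcal O$. By Lemma~\ref{lem:spurious}, $L$ is not exact.

(ii) For the solution of duration $\tau$ with final state $y$,
\begin{equation}\label{analytic}
u(b)=\frac{\tau^{1-\alpha}}{\Gamma(1-\alpha)}\int_0^1\theta^{-\alpha}\,(\dot qh_q+\ddot qh_{\dot q})(\phi_{-\tau\theta}y)\,d\theta .
\end{equation}
This is analytic in $(\tau,y)$ wherever $\tau>0$ and $\phi_{-\tau}y$ is defined. So the left-hand side of \eqref{causal} is analytic on the open set of $(b,y,\tau,\sigma)$ for which $0<\sigma<\tau$ and $\phi_{-\tau}y$ is defined. This set is connected, since it projects onto the space of $(b,y)$ with convex fibres. By Lemma~\ref{lem:causal}, identity \eqref{causal} holds on a non-empty open subset, and hence for all solutions on all intervals. The argument of (i) now gives $\partial_uL=0$ on $\R\times\mathcal O$, and therefore everywhere. Thus $L=\ell(t,z)$. By Lemma~\ref{lem:spurious}, $\E\ell$ vanishes on an open set, and therefore identically.
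\end{proof}

When $U$ is bounded and its closure avoids the line $\dot q=\ddot q=0$, Theorem~\ref{thm:three}(ii) shows that the conclusion of (i) fails for small $T$. Theorem~\ref{thm:three}(i) shows that in (ii) the analyticity of $L$ cannot be weakened to smoothness. Theorem~\ref{thm:fill} also restricts conservation laws.

\begin{corollary}\label{cor:noether}
Let $F$ be analytic, let \eqref{jerk} be chaotic in some open set, and let $h$ be reduced. Let $\mathcal C(z,u)$ be analytic. If $\mathcal C(q,\dot q,\D h(q,\dot q))$ is independent of $t$ along every solution admissible for some fixed $(U',T)$, then $\mathcal C$ is a constant function.
\end{corollary}

\begin{proof}
Conservation means that $\mathcal C(z(b),u(b))=\mathcal C(z(a),0)$. By \eqref{analytic} and analytic continuation, this holds for all solutions on all intervals. Apply it to a member of $\mathcal F$, with $a\to-\infty$ along a sequence for which $y(a)\to p_0$. We get $\mathcal C(z(0),u_\infty)=\mathcal C(\Pi p_0,0)$. So $\mathcal C$ is constant on $\mathcal O$, and hence everywhere.
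\end{proof}

\section{Lagrangians for Regular and Chaotic Jerk Systems}\label{sec:ex}

We illustrate the results with one equation on each side of the obstruction.

\subsection{Example 1: uniformly accelerated motion}

Take $\alpha=\frac12$ and $v_j={}_a^CD_t^{1/2}(\dot q^j)$. By \eqref{mdef}, the Lagrangian of Theorem~\ref{thm:three}(iii) is a positive multiple of
\begin{equation}\label{poly}
L=\bigl(20\,v_1v_3-27\,v_2^2+48\,\dot q\,v_1v_2-48\,\dot q^2v_1^2\bigr)^2 .
\end{equation}
On every interval, a smooth path with non-vanishing acceleration is an extremal of \eqref{poly} if and only if $\dddot q=0$. If the chain rule $v_j=j\dot q^{j-1}v_1$ were valid, \eqref{poly} would vanish identically. The third-order equation therefore comes entirely from the failure of that rule, which is the mechanism advocated in \cite{LFC}. By Theorem~\ref{thm:two}, two derivatives of analytic functions cannot do the same. The example also shows that the hypothesis of chaos cannot be omitted from either part of Theorem~\ref{thm:main}.

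\subsection{Example 2: a quadratic nonlinearity}

Consider the following members of the first family treated in \cite{LFC}:
\begin{equation}\label{michelson}
\dddot q+A\ddot q+\dot q=c^2-\tfrac12q^2 .
\end{equation}
For $A=0$ this is the Michelson system. Wilczak \cite{Wilczak} gave a computer-assisted proof that its equilibria have homoclinic orbits for a countable set of values $c>0$. The eigenvalues there solve $\lambda^3+\lambda\pm c\sqrt2=0$, so they consist of a real $\lambda_0\ne0$ and a complex pair with real part $-\lambda_0/2$. Shilnikov's theorem \cite{Sh70} states that a homoclinic orbit to a saddle-focus is accompanied by hyperbolic horseshoes when the complex pair is closer to the imaginary axis than the real eigenvalue. Transverse homoclinic orbits persist under perturbation. Hence \eqref{michelson} is chaotic for a non-empty open set of parameters $(A,c)$, which includes dissipative cases $A>0$.

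For these parameters, Theorem~\ref{thm:three}(i) gives a smooth exact Lagrangian on short intervals near every state with $\ddot q\ne0$. By Theorem~\ref{thm:main}, no Lagrangian with finitely many derivatives of analytic functions is exact on $(\R^3,\infty)$, and no analytic one is exact even locally. In particular, the polynomial Lagrangian proposed for this family in \cite{LFC} cannot be made exact by adding polynomial terms in further left Caputo derivatives of the same order of polynomials in $q$ and $\dot q$. By Corollary~\ref{cor:noether}, no such correction turns the accompanying energy-type expression into a nontrivial constant of motion of \eqref{michelson}. This last statement concerns the solutions of the jerk equation, and not those of the fractional Euler--Lagrange equation.

\section{Conclusions}\label{sec:con}

We have determined how many left Caputo derivatives of analytic functions of $(q,\dot q)$ a Lagrangian needs in order that its smooth extremals be the solutions of a jerk equation. Near a state with non-zero acceleration and on short intervals, the number is exactly three, for every smooth equation and every order $0<\alpha<1$. In a region containing a hyperbolic periodic orbit with a transverse homoclinic orbit, and on intervals of unrestricted length, no finite number suffices. For analytic equations with such orbits, analytic Lagrangians and autonomous analytic constants of motion in these variables fail already at the local level.

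Our lower bounds do not cover Lagrangians that contain $\ddot q$ or that mix left and right derivatives. We also leave open whether Theorem~\ref{thm:main}(i) holds for merely smooth $h$, and whether a chaotic region admits exact Lagrangians for every finite $T$.

\end{document}
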